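# Short Proofs of Feasibility and Cycle Stability for Functional Patterns in Oscillator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Which patterns of synchrony a network of oscillators can sustain depends on how its units are coupled. For Kuramoto networks, Menara, Baggio, Bassett and Pasqualetti gave sufficient conditions for a prescribed phase-locked pattern to be attainable with nonnegative, or strictly positive, weights. For positively weighted cycles of identical oscillators, they also characterized the stable patterns in which one phase difference exceeds $\pi/2$ and all others are smaller than $\pi/2$. Here we prove both results from first principles. Feasibility follows by inspecting the edge that carries the smallest flow, and the cycle criterion follows by completing one square. No matrix inverse, determinant or theorem on effective resistance is needed. The cycle argument also removes a symmetry assumption and shows that the limiting angle $\gamma^*\approx1.789776$ is a strict upper bound for every number of oscillators.

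## Introduction

Power grids, neural circuits and many other systems rely on fixed phase relations among oscillating units. A standard model for them is a simple undirected graph $\mathcal G=(\mathcal O,\mathcal E)$ of $n$ oscillators with dynamics

$$\dot\theta_i=\omega_i+\sum_{j=1}^nA_{ij}\sin(\theta_j-\theta_i),\tag{1}$$

where $A_{ij}=A_{ji}$ is the weight of the edge $(i,j)$. We work in a rotating frame in which $\sum_i\omega_i=0$, so that phase-locked states are the equilibria of (1). The *functional pattern* of such a state is the matrix $[\cos(\theta_j-\theta_i)]$, and we specify it through the differences $x_{ij}=\theta_j-\theta_i$. Can a given pattern be produced by cooperative couplings alone? If so, is it stable?

Menara et al. [1] address these questions with two central results. The first consists of the feasibility conditions in their main text. The second is the stability theorem for cycles in their Supplementary Text 1.2, the one result of their own that they state as a numbered theorem. We prove both. Their feasibility proof passes to linearly independent columns, identifies a Gram matrix as an M-matrix, and invokes the nonnegativity of its inverse. Their cycle proof imports the effective-resistance criterion of Zelazo and Bürger [2, 3], which rests on Schur complements and a formula for the Laplacian pseudoinverse.

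Other routes to the linear algebra behind the cycle theorem are known. Do, Boccaletti and Gross [4] obtain the necessary condition by expanding principal minors. Bronski, DeVille and Ferguson [5] derive the criterion from an index formula, which they prove with covering trees and Haynsworth's theorem. The work closest in aim to ours is that of Franci, Besselink and van der Schaft [6, Theorem 1]. They give a more elementary proof of the Zelazo–Bürger criterion, using the pseudoinverse, a kernel computation and eigenvalue monotonicity. These works treat general graphs. On a cycle, one scalar identity gives necessity, sufficiency and the case of equality together.

The devices we use are classical. One is the discrete minimum principle. The other is the completed square behind the Cauchy–Schwarz inequality and the law of resistors in series. Our contribution is to show that they replace all of the matrix theory in these results.

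## Analytical results

### Feasible functional patterns in positive networks

Fix the target phases. Let $B$ be the incidence matrix, whose column for the edge $(i,j)$, $i<j$, is the difference of unit vectors $\mathbf 1_j-\mathbf 1_i$. Let $D=\operatorname{diag}(\sin x_{ij})$, and let $\boldsymbol\delta$ be the vector of edge weights. The target is an equilibrium exactly when

$$BD\boldsymbol\delta=\boldsymbol\omega.\tag{2}$$

Turn each edge $e$ with $D_{ee}\neq0$ into an *arc* $p\to q$, oriented so that $\sin(\theta_q-\theta_p)>0$. Then $D_{ee}B_{:,e}=|D_{ee}|(\mathbf 1_q-\mathbf 1_p)$. If we call $f_e=|D_{ee}|\delta_e$ the *flow* on $e$, equation (2) becomes

$$\omega_v=\text{inflow}(v)-\text{outflow}(v)\qquad\text{for every }v\in\mathcal O.\tag{3}$$

**Theorem 1 (Feasibility with nonnegative and positive weights [1]).** *Equation (2) has a solution $\boldsymbol\delta\ge0$, positive exactly on $\mathcal S$, if the edge set $\mathcal S$ satisfies:*

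- (i.a) *$D_{ee}D_{e'e'}B_{:,e}^{\mathsf T}B_{:,e'}\le0$ for all distinct $e,e'\in\mathcal S$;*
- (i.b) *$\boldsymbol\omega^{\mathsf T}B_{:,e}D_{ee}>0$ for all $e\in\mathcal S$;*
- (i.c) *$\boldsymbol\omega\in\operatorname{Im}(B_{:,\mathcal S})$.*

*It has a solution that is positive on every edge if:*

- (ii.a) *the arcs contain a directed Hamiltonian path $\mathcal H$;*
- (ii.b) *$\boldsymbol\omega^{\mathsf T}B_{:,e}D_{ee}>0$ for all $e\in\mathcal H$.*

*Proof of Theorem 1.* Condition (i.b) says that every edge of $\mathcal S$ is an arc $p\to q$ with $\omega_p<\omega_q$. Arcs with a common head or a common tail have a positive inner product. Thus, by (i.a), at most one arc of $\mathcal S$ enters each oscillator and at most one leaves it. By (i.c), some real flow $f$ supported on $\mathcal S$ solves (3).

Suppose that $f$ is not positive on all of $\mathcal S$. Let $e:p\to q$ be an arc of $\mathcal S$ with the smallest flow, so that $f_e\le0$. The inflow of $q$ is $f_e$. Its outflow is either zero or the flow on one arc of $\mathcal S$, and is therefore at least $f_e$. Hence $\omega_q\le0$. Likewise, the outflow of $p$ is $f_e$ and its inflow is at least $f_e$, so $\omega_p\ge0$. This contradicts $\omega_p<\omega_q$ and proves the first claim.

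For the second claim, give weight $\varepsilon>0$ to every edge outside $\mathcal H$. The path must then produce the vector

$$\boldsymbol\omega'=\boldsymbol\omega-\varepsilon\sum_{e\notin\mathcal H}D_{ee}B_{:,e}.$$

A directed path satisfies (i.a). For small $\varepsilon$, the strict inequalities (ii.b) give (i.b) for $\boldsymbol\omega'$. Condition (i.c) holds because $\boldsymbol\omega'$ has zero sum, and the differences $\mathbf 1_q-\mathbf 1_p$ along a spanning path span all zero-sum vectors. The first claim now supplies positive weights on $\mathcal H$. ∎

The proof uses less than (i.b) and (ii.b). It is enough that each selected edge be an arc $p\to q$ with $\omega_p<0$ or $\omega_q>0$. This weaker condition also persists under small perturbations, so both claims hold under it. In particular, the frequencies need not increase along the path.

Two other classical arguments bear on this problem. Gale's theorem [7] characterizes nonnegative solutions of (3) by inequalities over cuts. The sign-splitting argument for pairwise obtuse vectors, familiar from root systems [8, §10.1], can be adapted to give nonnegativity under (i.a)–(i.c). The proof above looks at only two oscillators, and it yields strict positivity on $\mathcal S$ in the same step.

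### Stability of functional patterns

The Jacobian of (1) at an equilibrium is $-\mathcal L$, where $\mathcal L$ is the symmetric matrix with quadratic form

$$Q(u)=\sum_{(i,j)\in\mathcal E}A_{ij}\cos(x_{ij})\,(u_j-u_i)^2.\tag{4}$$

We call the equilibrium *spectrally stable* if $Q\ge0$, that is, if the Jacobian has no positive eigenvalue. It is *exponentially stable*, modulo a common rotation, exactly when $Q(u)>0$ for every nonconstant $u$.

The structural-balance test of [1] can be read directly from (4).

*If the numbers $A_{ij}\cos x_{ij}$ have a negative sum across some cut, then the equilibrium is unstable.*

Indeed, this sum is $Q(u)$ when $u$ is the indicator of one side of the cut. The observation is standard (see Taylor [9]). A structurally balanced network with at least one negative edge has such a cut. So does a positively weighted cycle with two edges of negative cosine, since any two edges of a cycle form a cut (compare [4, 10]). We therefore turn to cycles with a single such edge.

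### Cycles with one large phase difference

Consider a cycle of $n\ge3$ oscillators. For $k=0,\dots,n-1$, let edge $k$ join oscillators $k+1$ and $k+2$, with labels taken modulo $n$. Denote its weight by $a_k$ and its phase difference by $x_k\equiv\theta_{k+2}-\theta_{k+1}$, taken in $[-\pi,\pi]$. The sum of the $x_k$ is a multiple of $2\pi$.

On $(\pi/2,\pi)$, the function $g(\gamma)=\gamma-\tan\gamma$ has derivative $-\tan^2\gamma$ and decreases strictly from $+\infty$ to $\pi$. Let $\gamma^*\approx1.789776$ be the point of this interval at which $g=2\pi$.

**Theorem 2 (Stability in cycle networks [1]).** *Consider a cycle with positive weights and identical natural frequencies. A phase configuration with $(x_0,\dots,x_{n-1})=(\gamma,\varphi_1,\dots,\varphi_{n-1})$, where $|\gamma|>\pi/2$ and all $|\varphi_k|<\pi/2$, is a spectrally stable equilibrium if and only if*

- (i) *$a_k\sin\varphi_k=a_0\sin\gamma$ for $k=1,\dots,n-1$;*
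- (ii) *$|\tan\varphi_1|+\dots+|\tan\varphi_{n-1}|\le|\tan\gamma|$.*

*It is an exponentially stable equilibrium if and only if* (i) *holds and* (ii) *is strict.*

*Moreover, every such spectrally stable equilibrium has $|\gamma|<\gamma^*$. As $n\to\infty$, the supremum of $|\gamma|$ over all positive weights and all such stable equilibria tends to $\gamma^*$. This holds for either notion of stability, with or without the restriction $\varphi_1=\dots=\varphi_{n-1}$.*

*Proof of Theorem 2.* The oscillator between edges $k-1$ and $k$ has velocity $a_k\sin x_k-a_{k-1}\sin x_{k-1}$. The configuration is thus an equilibrium exactly when all $a_k\sin x_k$ have a common value $P$, which is (i).

Assume (i). If $P=0$, then every $\varphi_k$ vanishes and $\gamma$ is a multiple of $2\pi$, which is impossible. Replacing $\theta$ by $-\theta$ if necessary, we may assume $P>0$, so that $0<\varphi_k<\pi/2<\gamma<\pi$. Put $t_k=\tan x_k$ and $T=\sum_{k=0}^{n-1}t_k$. Then $t_0<0$, all other $t_k$ are positive, and (ii) reads $T\le0$.

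The increments $y_k=u_{k+2}-u_{k+1}$ range over all vectors with $\sum_ky_k=0$, and $y=0$ exactly when $u$ is constant. Since $a_k\cos x_k=P/t_k$, for every real $s$ we have

$$\boxed{\ \frac{Q(u)}{P}=\sum_{k=0}^{n-1}\frac{y_k^2}{t_k}=\sum_{k=0}^{n-1}\frac{(y_k-s\,t_k)^2}{t_k}-s^2T\ }\tag{5}$$

because the cross terms add up to $-2s\sum_ky_k=0$.

- If $T\le0$, take $s=y_0/t_0$. This cancels the only term with a negative denominator, so $Q(u)\ge0$. If $T<0$, equality forces $s=0$ and then $y=0$.
- If $T\ge0$, cancel all the other terms instead: take $s=1$, $y_k=t_k$ for $k\ge1$, and $y_0=t_0-T$. This nonzero vector has zero sum and gives $Q(u)/P=T^2/t_0-T$. The value is zero if $T=0$ and negative if $T>0$.

Both stability criteria follow.

For the bound on $\gamma$, note that $\gamma+\sum_k\varphi_k$ is a positive multiple of $2\pi$. Hence (ii) gives

$$2\pi\le\gamma+\sum_{k\ge1}\varphi_k<\gamma+\sum_{k\ge1}\tan\varphi_k\le\gamma-\tan\gamma=g(\gamma),$$

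so $\gamma<\gamma^*$. Conversely, fix $\gamma\in(\pi/2,\gamma^*)$. For $n\ge4$, set $\varphi_k=(2\pi-\gamma)/(n-1)\in(0,\pi/2)$ and $a_k=1/\sin x_k>0$, so that (i) holds. As $n\to\infty$,

$$T=\tan\gamma+(n-1)\tan\frac{2\pi-\gamma}{n-1}\longrightarrow2\pi-g(\gamma)<0.$$

This equilibrium is therefore exponentially stable for all large $n$, which proves the limit. ∎

### Comparison with the original statement

Under (i), none of the sines vanishes. For $\gamma>0$, our conditions can therefore be divided through to give the forms printed in [1]:

$$A_{i,i+1}=A_{12}\frac{\sin\gamma}{\sin\varphi_{i-1}},\qquad|\cot\gamma|\le(\tan\varphi_1+\dots+\tan\varphi_{n-1})^{-1}.$$

For $\gamma<0$, all the $\tan\varphi_k$ are negative, and the absolute values in (ii) are needed. We do not use the assumptions $n>4$ and $\varphi_k=\varphi_{n-k}$ of [1]. Our bound on $\gamma$ covers every winding number, whereas the computation in [1] takes winding number one.

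Two conventions that are implicit in [1] are explicit here.

First, the natural frequencies are identical. The original proof uses this to derive (i), and the assumption cannot be dropped. For arbitrary frequencies, identity (5) and the two cases after it apply unchanged with $P=1$ and $t_k=1/(a_k\cos x_k)$. An equilibrium with angles as in Theorem 2 is thus exponentially stable exactly when

$$\sum_{k=0}^{n-1}\frac1{a_k\cos x_k}<0,$$

which is the criterion of [5, §3.2]. Any such configuration becomes stable, while violating (i), if we take $a_0$ small and define $\boldsymbol\omega$ by (2).

Second, the non-strict inequality (ii) characterizes spectral stability, which is the property tested in the original proof. At equality the equilibrium is in fact not Lyapunov stable (see Methods). Stability of the nonlinear system therefore requires the strict inequality.

## Applications to line and cycle networks

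Take the line $1\to2\to3\to4$, with target differences in $(0,\pi/2)$ and $\boldsymbol\omega=(-1,-3,2,2)$. Condition (ii.b) fails, but every arc has a tail of negative frequency or a head of positive frequency. The remark after Theorem 1 guarantees positive weights, and indeed the flows are $1$, $4$ and $2$.

Next, take a cycle of seven identical oscillators with equal $\varphi_k$ and weights satisfying (i). For $\gamma=96^\circ$ and $\varphi_k=44^\circ$, we have $6\tan44^\circ\approx5.79<9.51\approx|\tan96^\circ|$, so the pattern is exponentially stable. For $\gamma=102^\circ$ and $\varphi_k=43^\circ$, we have $6\tan43^\circ\approx5.60>4.70\approx|\tan102^\circ|$, so it is unstable. Since $102^\circ<\gamma^*\approx102.55^\circ$, a long enough cycle does sustain this angle.

## Contribution and future directions

The feasibility conditions of [1] follow from the balance of flow at the two ends of one edge. The cycle criterion follows from identity (5), and the bound on the angle from $\varphi<\tan\varphi$. Neither proof relies on a cited result, and each works under weaker hypotheses than the original.

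Both arguments use the fact that the relevant subgraph does not branch. For branching networks one can turn to the general criteria in [5, 7]. It would be useful to know which of these networks admit an explicit bound like $\gamma^*$ on the stable phase differences of identical oscillators.

## Methods

### Nonlinear instability in the case of equality

This subsection is not used in the proofs of Theorems 1 and 2. We rely on the following theorem of Absil and Kurdyka [11]: if $V$ is real analytic, an equilibrium of $\dot\theta=-\nabla V(\theta)$ is Lyapunov stable if and only if it is a local minimum of $V$.

For identical oscillators on a cycle, (1) is such a flow with $V=-\sum_ka_k\cos x_k$. Keep the notation of the proof of Theorem 2, and suppose that $T=0$. There is then a vector $u$ with increments $y_k=t_k$ for every $k$. Using $a_k\sin x_k=P$ and $a_k\cos x_k=P/t_k$, Taylor's formula gives

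$$V(\theta+\varepsilon u)-V(\theta)=PT\Big(\varepsilon+\frac{\varepsilon^2}{2}\Big)-\frac{P\varepsilon^3}{6}\sum_{k=0}^{n-1}t_k^3+O(\varepsilon^4).$$

The first term vanishes. Since there are $n-1\ge2$ positive numbers $t_k$,

$$\sum_{k=0}^{n-1}t_k^3=\sum_{k\ge1}t_k^3-\Big(\sum_{k\ge1}t_k\Big)^3<0.$$

Thus $V(\theta+\varepsilon u)<V(\theta)$ for small $\varepsilon<0$, and the equilibrium is not Lyapunov stable. The flow conserves $\sum_i\theta_i$, so the instability occurs in the phase differences.

## References

1. T. Menara, G. Baggio, D. S. Bassett and F. Pasqualetti. Functional control of oscillator networks. *Nature Communications* 13, 4721 (2022). arXiv:2102.08566.
2. D. Zelazo and M. Bürger. On the definiteness of the weighted Laplacian and its connection to effective resistance. arXiv:1408.2187 (2014).
3. D. Zelazo and M. Bürger. On the robustness of uncertain consensus networks. *IEEE Transactions on Control of Network Systems* 4 (2017). arXiv:1408.4471.
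4. A.-L. Do, S. Boccaletti and T. Gross. Graphical notation reveals topological stability criteria for collective dynamics in complex networks. *Physical Review Letters* 108 (2012). arXiv:1012.0722.
5. J. C. Bronski, L. DeVille and T. Ferguson. Graph homology and stability of coupled oscillator networks. *SIAM Journal on Applied Mathematics* 76 (2016). arXiv:1508.01507.
6. A. Franci, B. Besselink and A. van der Schaft. Singular networks and ultrasensitive terminal behaviors. arXiv:2504.07628 (2025).
7. D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics* 7, 1073–1082 (1957).
8. J. E. Humphreys. *Introduction to Lie Algebras and Representation Theory*. Springer (1972).
9. R. Taylor. Stable fixed points in the Kuramoto model. arXiv:1010.0766 (2010).
10. R. Delabays, T. Coletta and P. Jacquod. Multistability of phase-locking and topological winding numbers in locally coupled Kuramoto models on single-loop networks. *Journal of Mathematical Physics* 57 (2016). arXiv:1512.04266.
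11. P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters* 55, 573–577 (2006).
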